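# SIMULATING BONDESSON RANDOM VARIABLES AND INTEGRATED SQUARED BESSEL BRIDGES

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the infinitely divisible laws on the line whose Lévy density is completely monotone on each half line. Apart from a possible atom, every such law is shown to be the image of a planar density that is explicit in the Laplace exponent and its derivative. This gives one exact generator for the entire class. It needs these two functions at complex points, the atom if there is one, and the inverse of $r\mapsto-\log|\mathbb E e^{irX}|$ to within a constant factor. In the real-number model of computation, its expected time is bounded in terms of that factor alone, and no integral or series is evaluated. As applications, we generate integrated squared Bessel bridges, transitions of the Heston model, and Pólya-gamma and tempered stable variates exactly, in expected time uniformly bounded over all parameters. We also extend the Box–Muller and Kanter formulas to all generalized gamma convolutions, at the price of solving one monotone equation.

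**Keywords and phrases.** Random variate generation. Infinite divisibility. Laplace transform. Bessel bridge. Heston model. Rejection method. Expected time analysis.

**2020 Mathematics Subject Classifications:** Primary 65C10. Secondary 60E07, 60E10, 91G60.

## Introduction

We call a nonconstant random variable $X$ a *Bondesson random variable* if it is infinitely divisible and its Lévy measure has a density that is a completely monotone function of $|y|$ on each half line. A normal component is allowed. By Bernstein's theorem, this means that $\mathbb E e^{-zX}=e^{-\psi(z)}$ for imaginary $z$, where

$$\psi(z)=bz-\gamma z^2+\int_{\mathbb R\setminus\{0\}}\left(\frac{az}{1+az}-\frac{az}{1+a^2}\right)\rho(da), \tag{1}$$

$b\in\mathbb R$, $\gamma\ge0$, and $\int\min(1,a^2)\rho(da)<\infty$. The *exponent* $\psi$ is analytic in the upper half plane $\mathbb H$. The class, also named after Goldie and Steutel, contains the stable, tempered stable and generalized hyperbolic laws, all generalized gamma convolutions, quadratic functionals of Gaussian processes, and finite hitting times of one-dimensional diffusions (Bondesson, 1992; Yamazato, 1990). Very often $\psi$ is simple and the density is not.

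Our starting point is an example. Devroye (2002) found a uniformly fast generator for the Bessel distribution, and hence for the values of a squared Bessel bridge at given times. That leaves the area under the bridge, which is a Bondesson random variable once a Bessel variate is given (Pitman and Yor, 1982). This area is the obstacle to exact simulation of the Heston model. Broadie and Kaya (2006) invert its transform numerically, while Glasserman and Kim (2011) and Malham, Shen and Wiese (2021) approximate series expansions. The exact method of Blanchet, Jin and Liu (2026) for multivariate diffusions assumes uniform ellipticity and bounded coefficients, both of which fail here.

The general picture is similar. Truncated shot noise (Bondesson, 1982) and numerical inversion (Ridout, 2009) are approximate. Rejection from a characteristic function (Devroye, 1981; Barabesi and Pratelli, 2015) needs smoothness and integrability conditions, and the evaluation or approximation of a Fourier integral. The exact methods of Devroye and James (2011) and Chi (2012) treat certain nonnegative laws, at a cost that depends upon the law.

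In this paper we give one exact algorithm for the whole class. It rests on the following identity. For $z\in\mathbb H$, define real numbers $w(z)$ and $x(z)$ by

$$\psi(z)=w(z)+z\,x(z).$$

If $X$ has no atom, then

$$\frac1\pi\,|\psi'(z)-x(z)|^2\,e^{-w(z)}$$

is a probability density on $\mathbb H$, and if $Z$ has this density, then $x(Z)$ is distributed as $X$ (Theorem 1). Fourier inversion is thus traded for one extra dimension. Given $\psi$, $\psi'$, the atom (if any), and a rough inverse of $r\mapsto\operatorname{Re}\psi(ir)$, we then generate $X$ in expected time that does not depend on the law (Theorem 2). For the integrated Bessel bridge all these ingredients are elementary, and we obtain what appears to be the first exact generator that is uniformly fast over all parameters (Theorem 4).

The level curves of $x$ and $w$ are not new. Those of $x$ are paths of steepest descent. They underlie Zolotarev's (1986) integrals for stable laws and real inversion formulas for generalized gamma convolutions (see Bondesson, 1992), and they are the spines of Kwaśnicki (2019). Those of $w$ occur in free probability (Biane, 1997; Hasebe and Thorbjørnsen, 2016). We do not know of an earlier appearance of the planar density.

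## Main properties

Throughout, $z=re^{i\theta}$ with $r>0$ and $0<\theta<\pi$. In terms of the nonzero measure $m(da)=\gamma\delta_0(da)+a^2\rho(da)$, (1) reads

$$\frac{\psi(z)}z=b+\int\frac{a-z}{1+az}\,\frac{m(da)}{1+a^2}. \tag{2}$$

This is Nevanlinna's representation. Hence an analytic function $\psi$ on $\mathbb H$ has the form (1) if and only if

$$\operatorname{Im}(\psi(z)/z)\le0\ \text{ on }\mathbb H,\qquad \lim_{r\downarrow0}\psi(ir)=0 \tag{3}$$

(Rogers, 1983). We set

$$D(z)\stackrel{\rm def}{=}z(\psi'(z)-x(z)),\qquad p(z)\stackrel{\rm def}{=}\frac1\pi|D(z)|^2e^{-w(z)},\qquad h(r)\stackrel{\rm def}{=}w(ir)=-\log|\mathbb Ee^{irX}|.$$

Thus $p$ is the density of the introduction, taken with respect to $dr\,d\theta/r$.

**LEMMA 1.** *We have*

$$w(z)=\int\frac{r^2\,m(da)}{|1+az|^2},\qquad D(z)=w(z)-\int\frac{z^2\,m(da)}{(1+az)^2},\qquad h(r)=\int\frac{r^2\,m(da)}{1+a^2r^2}.$$

*Consequently, $|D|\le2w$ and $h(r)/2\le w(z)\le2h(r)/\sin^2\theta$.*

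PROOF. The fraction $(a-z)/(1+az)$ has imaginary part $-(1+a^2)\operatorname{Im}z/|1+az|^2$ and derivative $-(1+a^2)/(1+az)^2$. The formulas follow from (2), because $\operatorname{Im}(\psi/z)=-w\operatorname{Im}z/r^2$ and $D=w+z^2(\psi/z)'$. For the last inequalities, $|1+az|^2/(1+a^2r^2)$ lies between $1-|\cos\theta|\ge\frac12\sin^2\theta$ and $2$. $\square$

The function $h$ increases strictly from $0$ to a limit $\lambda\le\infty$. The limit is finite precisely when $\gamma=0$ and $\rho$ is finite. In that case $\lambda=\rho(\mathbb R)$,

$$\psi(z)=b_0z+\int\frac{az}{1+az}\,\rho(da)$$

for some real $b_0$, and $X$ has an atom of mass $e^{-\lambda}$ at $b_0$. When $\lambda=\infty$, terms containing the factor $e^{-\lambda}$ are read as zero.

**LEMMA 2 (BOUNDARY BEHAVIOR).** *We have $e^{-w}|D|\le1$. Furthermore:*

(i) *For fixed $\theta$ and $r\to0$, $w\to0$.*

(ii) *For fixed $\theta$ and $r\to\infty$, $w\to\lambda$. If $\lambda<\infty$, then also $x\to b_0$.*

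(iii) *$e^{-w}D\to0$ in both of these limits, and also when $r$ is fixed and $\theta\to0$ or $\theta\to\pi$.*

PROOF. Since $e^{-w}|D|\le2we^{-w}\le1$, we have $e^{-w}D\to0$ whenever $w\to0$ or $w\to\infty$. Lemma 1 gives (i), and gives (ii) when $\lambda=\infty$. If $\lambda<\infty$, note that $az/(1+az)$ is bounded by $1/\sin\theta$ and tends to $1$ as $r\to\infty$. By dominated convergence, $w\to\lambda$, $D\to0$ and $x=\operatorname{Im}\psi/\operatorname{Im}z\to b_0$.

Finally, fix $r$, put $\zeta=1/z$, and let $\zeta$ tend to $\zeta_0=\pm1/r$ along its circle. If $\int|\zeta_0+a|^{-2}m(da)=\infty$, then $w\to\infty$ by Fatou's lemma. Otherwise, $m$ has no atom at $-\zeta_0$. Eventually $|\zeta-\zeta_0|\le2|\operatorname{Im}\zeta|\le2|\zeta+a|$, so that $|\zeta_0+a|\le3|\zeta+a|$ for all real $a$. Dominated convergence now gives

$$D=\int\left(|\zeta+a|^{-2}-(\zeta+a)^{-2}\right)m(da)\to0.\qquad\square$$

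**THEOREM 1 (THE PLANAR DENSITY).** *For every Bondesson random variable and all $u\ge0$,*

$$\mathbb Ee^{-iuX}=e^{-\lambda-iub_0}+\int_0^\pi\!\!\int_0^\infty e^{-iux(z)}\,p(z)\,\frac{dr}r\,d\theta .$$

*In particular, if $\lambda=\infty$, then $p$ is a probability density, and $x(Z)$ is distributed as $X$ when $Z$ has density $p$.*

PROOF. Differentiating $\psi=w+zx$ gives

$$(\psi'-x)\,dz=dw+z\,dx. \tag{4}$$

From (4) and its conjugate, $dw\wedge dz=-z\,dx\wedge dz$ and $dw\wedge d\bar z=-\bar z\,dx\wedge d\bar z$. The wedge product of (4) with its conjugate is

$$(z-\bar z)\,dx\wedge dw=|\psi'-x|^2\,dz\wedge d\bar z=-2i|D|^2\,\frac{dr}r\wedge d\theta .$$

Put $g=e^{-w-iux}$, so that $|g|=e^{-w}$, and consider the differential forms

$$\omega_1=g\left(\frac{dz}{z-iu}-\frac{d\bar z}{\bar z-iu}\right),\qquad\omega_2=g\,(z-\bar z)\,dx .$$

As $dg=-g(dw+iu\,dx)$, we have $dg\wedge dz=g(z-iu)\,dx\wedge dz$, and similarly for $\bar z$. Using $2i\,d\theta=dz/z-d\bar z/\bar z$, we find

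$$d\omega_1=g\,dx\wedge(dz-d\bar z)=-2ig\,dw\wedge d\theta, \tag{5}$$

$$d(\omega_1+\omega_2)=g\,(z-\bar z)\,dx\wedge dw=-2\pi i\,e^{-iux}\,p\,\frac{dr}r\wedge d\theta. \tag{6}$$

Apply Stokes' theorem on $\Omega=\{r_1<r<r_2,\ \epsilon<\theta<\pi-\epsilon\}$. If $u>0$, we take $r_1<u<r_2$ and remove a shrinking disc about $iu$, whose boundary contributes $-2\pi i\,g(iu)=-2\pi i\,e^{-\psi(iu)}$ in the limit. Now let $\epsilon\to0$, and then $r_1\to0$ and $r_2\to\infty$.

The imaginary part of (4) shows that $|\omega_2|\le2e^{-w}|D|\,|dz|/r$. By Lemma 2 and bounded convergence, the integral of $\omega_2$ along each of the four sides tends to zero.

On the two radial sides, $\omega_1\to0$ uniformly as $\epsilon\to0$. On the outer arc, $\omega_1=g\,(2i+O(u/r_2))\,d\theta$, and its integral tends to $2\pi i\,e^{-\lambda-iub_0}$ by Lemma 2(ii). The inner arc contributes $O(r_1/u)$ if $u>0$. If $u=0$, it contributes $-2\pi i$ in the limit, by Lemma 2(i). Thus, for all $u\ge0$,

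$$\lim\int_\Omega d\omega_1=\lim\int_\Omega d(\omega_1+\omega_2)=-2\pi i\left(\mathbb Ee^{-iuX}-e^{-\lambda-iub_0}\right). \tag{7}$$

For $u=0$, (6), (7) and monotone convergence show that $p$ has integral $1-e^{-\lambda}$. The case $u>0$ then follows by dominated convergence. $\square$

For example, the normal exponent $\psi=-z^2/2$ gives $x=-\operatorname{Re}z$, and $Z$ has density $(\operatorname{Im}z)^2e^{-|z|^2/2}/\pi$ with respect to area. The Cauchy exponent $\psi=-iz$ gives $x=-\cot\theta$ with $\theta$ uniform.

**LEMMA 3 (A UNIVERSAL INEQUALITY).** *For every Bondesson random variable,*

$$p(z)\le\min\left(3e^{-h(r)/4},\ \frac{(1-e^{-h(r)})^{1/4}}{\sqrt{\sin\theta}}\right).$$

PROOF. By Lemma 1, $p\le(4/\pi)w^2e^{-w}$. The first bound follows from $w^2e^{-w/2}\le16/e^2$, $w\ge h/2$, and $64/(\pi e^2)<3$. For the second, use $w^2e^{-w}\le(4/e^2)\min(1,w)^{1/4}$,

$$\min(1,w)\le\frac{\min(1,2h)}{\sin^2\theta}\le\frac{3(1-e^{-h})}{\sin^2\theta},$$

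and $16\cdot3^{1/4}/(\pi e^2)<1$. $\square$

When $h$ grows like a power of $r$, Lemma 3 can be used directly for rejection. It is not enough in general: for the gamma law with small shape $\epsilon$, the bound has integral of order $1/\epsilon$. We remedy this by conditioning on the scale of the largest jump. The next two lemmas show that this can be done without leaving the class and without losing the explicit exponent. The first uses an argument of Steutel (1967).

**LEMMA 4 (MIXTURES OF EXPONENTIALS).** *Let $\mu$ be a probability measure on $\mathbb R$, and let $\varphi(z)=\int(1+az)^{-1}\mu(da)$. Then $-\log\varphi$, with the principal branch, has the form (1).*

PROOF. Both $z$ and $z\varphi(z)$ lie in $\mathbb H$, so $\varphi(z)\notin(-\infty,0]$. Suppose first that $\mu$ has finite support $a_1<\dots<a_n$. Then

$$\varphi(z)=\frac{\prod_{j<n}(1+c_jz)}{\prod_{j\le n}(1+a_jz)},\qquad a_j<c_j<a_{j+1},$$

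and therefore

$$-\log\varphi(z)=\int\frac{az}{1+az}\,\frac{\chi(a)}{|a|}\,da .$$

Here $\chi(a)=\#\{j:a_j>a\}-\#\{j:c_j>a\}$ for $a>0$, and the inequalities are reversed for $a<0$. By interlacing, $\chi\ge0$, so (3) holds. The inequality in (3) survives weak limits of $\mu$, and $\varphi(ir)\to1$ as $r\to0$ for every $\mu$. $\square$

Write $\psi(is)=h(s)+i\tilde h(s)$, so that $h'(s)=-\operatorname{Im}\psi'(is)$ and $\tilde h'(s)=\operatorname{Re}\psi'(is)$. For $s>0$, define

$$F_s(z)=\frac{z^2\psi(z)+s^2h(s)+sz\tilde h(s)}{z^2+s^2},\qquad\varphi_s(z)=\frac{\partial_sF_s(z)}{h'(s)},\qquad\Psi_s=F_s-h(s)-\log\varphi_s .$$

The singularity at $z=is$ is removable. For $z\ne is$, the values $\Psi_s(z)$ and $\Psi_s'(z)$ are elementary expressions in $s$, $z$, and the values of $\psi$ and $\psi'$ at $z$ and $is$. We abbreviate $N_s=1+a^2s^2$ and

$$q(s)\stackrel{\rm def}{=}sh'(s)=\int\frac{2s^2\,m(da)}{N_s^2}.$$

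**LEMMA 5 (THE MIXTURE).** *The function $F_s-h(s)$ has the form (2) with $m$ replaced by $m/N_s$, and*

$$\varphi_s(z)=\int\frac{\mu_s(da)}{1+az},\qquad\mu_s(da)=\frac{2s^2\,m(da)}{q(s)N_s^2}.$$

*Each $\Psi_s$ is the exponent of a Bondesson law without an atom, and for $u>0$,*

$$\mathbb Ee^{-iuX}=e^{-\lambda-iub_0}+\int_0^\infty q(s)e^{-h(s)}\,e^{-\Psi_s(iu)}\,\frac{ds}s .$$

PROOF. The map $\psi\mapsto F_s$ is linear over the reals. It sends $z$ to $z$, sends $-z^2$ to $s^2-z^2$, and sends $az/(1+az)$ to

$$1-\frac1{(1+az)N_s}=\frac{a^2s^2}{N_s}+\frac1{N_s}\cdot\frac{az}{1+az}.$$

Apply this to (1). The right-hand expression gives the first claim, with $b$ reduced by the convergent integral $\int a(1-1/N_s)(1+a^2)^{-1}\rho(da)$. Differentiating the left-hand expression in $s$ gives the formula for $\varphi_s$.

By Lemma 4, $\Psi_s$ is an exponent. If $\gamma>0$, it has a normal component. If $\gamma=0$, then $\mu_s\{0\}=0$ and $\varphi_s(ir)\to0$ as $r\to\infty$. In both cases $\operatorname{Re}\Psi_s(ir)\to\infty$, so there is no atom.

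Finally, $-\partial_se^{-F_s(iu)}=h'(s)e^{-h(s)}e^{-\Psi_s(iu)}$. As $s\to0$, $F_s(iu)\to\psi(iu)$. As $s\to\infty$, $F_s(iu)\to\lambda+iub_0$ if $\lambda<\infty$, while $\operatorname{Re}F_s(iu)\ge h(s)\to\infty$ otherwise. Integrate over $s$. $\square$

Let $x_s$ and $p_s$ be the functions $x$ and $p$ that belong to $\Psi_s$, and set

$$P(s,z)\stackrel{\rm def}{=}q(s)e^{-h(s)}p_s(z).$$

By Theorem 1 and Lemma 5, *the law of $X$ is $e^{-\lambda}\delta_{b_0}$ plus the image of $P(s,z)\frac{ds}s\frac{dr}r\,d\theta$ under $(s,z)\mapsto x_s(z)$.* To bound $P$, define $G(t)=e^{-h(t)/4}$ and

$$f(\ell,\theta)=\begin{cases}(24\ell+12)\,e^{-\ell/4},&\ell>0,\\[4pt](8|\ell|+4)\,e^{-|\ell|/2}\sqrt{\dfrac{\pi}{\theta(\pi-\theta)}},&\ell<0.\end{cases}$$

The integral of $f$ over $\mathbb R\times(0,\pi)$ is $C\stackrel{\rm def}{=}432\pi+40\pi^{3/2}<1580$.

**LEMMA 6 (THE DOMINATING FUNCTION).** *For $\ell=\log(r/s)\ne0$,*

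$$P(s,z)\le f(\ell,\theta)\,\frac{|G(r)-G(s)|}{|\ell|}.$$

PROOF. Put $\eta=e^{-|\ell|}$, $q=q(s)$, $M=\max(r,s)$, and

$$B=\int\frac{M^2\,m(da)}{N_rN_s}.$$

Then $|h(r)-h(s)|=(1-\eta^2)B$ and $q\le2h(s)$. Also $q\le2B$, because $s^2/N_s\le M^2/N_r$. Hence $q(2B/q)^\beta\le2B$ for $0\le\beta\le1$. We apply Lemma 3 to $\Psi_s$, for which, by Lemma 5, the role of $h(r)$ is played by

$$h^*=(r/M)^2B-\log|\varphi_s(ir)|.$$

Suppose that $r>s$. By Jensen's inequality, $|\varphi_s(ir)|^2\le\int\mu_s(da)/N_r\le2\eta^2B/q$. Since $B\ge h(r)-h(s)$,

$$P\le3q\,e^{-h(s)-B/4}\left(2\eta^2B/q\right)^{1/8}\le6\eta^{1/4}\,Be^{-h(M)/4}.$$

Suppose that $r<s$. Then $1-\operatorname{Re}\varphi_s(ir)=\int a^2r^2\mu_s(da)/N_r\le2\eta^2B/q$, so

$$1-e^{-h^*}\le\eta^2B+\frac{2\eta^2B}q=\frac{2\eta^2B}q\left(1+\frac q2\right)\le\frac{2\eta^2B}q\,e^{h(s)}.$$

Therefore,

$$P\le\frac{q\,e^{-3h(s)/4}\left(2\eta^2B/q\right)^{1/4}}{\sqrt{\sin\theta}}\le\frac{2\eta^{1/2}}{\sqrt{\sin\theta}}\,Be^{-h(M)/4}.$$

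In both cases, the mean value theorem and $1/(1-\eta^2)\le1+1/(2|\ell|)$ give

$$Be^{-h(M)/4}\le\frac{4|G(r)-G(s)|}{1-\eta^2}\le(4|\ell|+2)\,\frac{|G(r)-G(s)|}{|\ell|}.$$

We conclude with $\sin\theta\ge\theta(\pi-\theta)/\pi$. $\square$

## Random variate generation

We work in the model of Devroye (1986): real arithmetic, comparisons, truncation, elementary functions and uniform variates have unit cost. A black box returns $\psi(z)$ and $\psi'(z)$ for $z\in\mathbb H$, also at unit cost. We assume that $\lambda$ is known, as is $b_0$ when $\lambda<\infty$. From here on, all constants implied by $O(\cdot)$ are universal.

The only part of the proposal that depends on the law is a *scale variate* $T\in(0,\infty]$ with

$$\mathbb P\{T>t\}=G(t)=|\mathbb Ee^{itX}|^{1/4}.$$

Its distribution function is explicit. To generate it without solving an equation, we use any guess $\tau>0$ for the inverse function $h^{-1}$ that can be computed in time $O(1)$. With $E$ standard exponential, the quality of the guess is measured by

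$$\Delta\stackrel{\rm def}{=}\mathbb E\left\{1_{[4E<\lambda]}\log\left(1+\left|\log\frac{h^{-1}(4E)}{\tau(4E)}\right|\right)\right\}.$$

**LEMMA 7.** *$T$ can be generated exactly, by a method that halts almost surely, in expected time $O(1+\Delta)$.*

PROOF. Generate $E$. If $4E\ge\lambda$, return $\infty$. Otherwise, find the integer $k$ with $h(2^k)\le4E<h(2^{k+1})$, starting at $\lfloor\log_2\tau(4E)\rfloor$ and using doubling steps followed by bisection. The expected cost is $O(1+\Delta)$, and $k$ is distributed as $\lfloor\log_2T\rfloor$.

Given $k$, we return $2^{k+V}$, where $V$ has density proportional to $g(v)=q(2^{k+v})G(2^{k+v})$ on $[0,1]$. The integral formulas for $q$ and $h$ give

$$\frac14\le\frac{q(2^{k+v})}{q(2^k)}\le4,\qquad h(2^{k+v})\le4^vh(2^k)\le h(2^k)+12Ev .$$

Hence $\frac14g(0)e^{-3Ev}\le g(v)\le4g(0)$. Rejection from the uniform density with the bound $4g(0)$ accepts with probability at least $1/(16(1+3E))$. It thus takes at most $64$ trials on average. $\square$

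The density $f/C$ is a mixture of four products, each of a signed exponential or gamma $(2)$ density with a uniform or arcsine density. It is sampled in constant time. Here is the generator.

```
repeat
    generate independently: T, a pair (L,Θ) with density f/C,
                            and uniform [0,1] variates U, V.
    if T = ∞ then X ← b₀
                  Accept ← [ U C ≤ exp(−3λ/4) ]
             else S ← T exp(−VL),  R ← S exp(L),  Z ← R exp(iΘ)
                  X ← Im Ψ_S(Z) / Im Z
                  W ← Re Ψ_S(Z) − X Re Z
                  P ← q(S) exp(−h(S) − W) R² |Ψ_S′(Z) − X|² / π
                  Accept ← [ U f(L,Θ) |G(R) − G(S)| ≤ |L| P ]
until Accept.
return X.
```

**THEOREM 2.** *For every Bondesson law, given the black box and the atom as above, the algorithm halts almost surely and returns a variate with exactly that law. The expected number of iterations is $C<1580$. Each iteration uses one copy of $T$, at most three calls to the black box, and $O(1)$ other operations. With Lemma 7, the expected time is $O(1+\Delta)$. In particular, if $\tau$ is within a factor $A\ge1$ of $h^{-1}$, the expected time is $O(1+\log(1+\log A))$, whatever the law.*

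PROOF. Given $L=\ell$, the variable $\log S=\log T-V\ell$ has, on $[T<\infty]$, the subdensity $|G(se^\ell)-G(s)|/|\ell|$ at the point $\log s$. So $(\log S,\log R,\Theta)$ has as its subdensity the bound of Lemma 6 divided by $C$. A triple is therefore proposed and accepted with subdensity $P/C$. The atom is proposed and accepted with probability $e^{-\lambda/4}e^{-3\lambda/4}/C=e^{-\lambda}/C$.

By the statement following Lemma 5, each iteration halts with probability $1/C$, and the output has the required law. The black box is called at $iS$, $iR$ and $Z$, and $Z\ne iS$ almost surely. The time bound follows from Wald's identity and Lemma 7. $\square$

A poor guess affects only the time, and then only doubly logarithmically. Even $\tau\equiv1$ is allowed. For the associated Lévy process at time $t$, the exponent is $t\psi$, and the guess $\tau(\cdot/t)$ has the same factor $A$, so the bound is uniform in $t$ as well. Our constants are crude, and we make no claim about practical speed.

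## The polar method for generalized gamma convolutions

A nonconstant $X$ is a (two-sided) generalized gamma convolution if

$$\psi(z)=bz-\gamma z^2+\int\left(\log(1+az)-\frac{az}{1+a^2}\right)\mathcal U(da),$$

where $\gamma\ge0$ and $\int\log(1+a^2)\,\mathcal U(da)<\infty$. These are the nondegenerate limits of shifted linear combinations of independent gamma variables, and they are Bondesson random variables (Bondesson, 1992). If one is willing to solve a monotone equation, they require no rejection at all.

```
generate Θ uniform on (0,π), and E exponential.
find the unique R > 0 with w(R exp(iΘ)) = E.
return x(R exp(iΘ)).
```

**THEOREM 3.** *For a generalized gamma convolution, $w$ increases strictly from $0$ to $\infty$ along every ray from the origin in $\mathbb H$, and this algorithm returns a variate distributed as $X$.*

PROOF. Applying $r\partial_r$ to $\psi=w+zx$ gives $z\psi'=r\partial_rw+z(x+r\partial_rx)$. Now $z\psi'$ has the form (1), with $2\gamma$ and $\mathcal U$ in place of $\gamma$ and $\rho$. By Lemma 1 applied to $z\psi'$, we have $\partial_rw>0$, and $rh'(r)$ is positive and increasing. Hence $\lambda=\infty$, and Lemma 2 completes the first claim. By (5) and (7),

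$$\mathbb Ee^{-iuX}=\frac1\pi\int_0^\pi\!\!\int_0^\infty e^{-iux}\,e^{-w}\,\partial_rw\;dr\,d\theta,$$

and $e^{-w}\partial_rw/\pi$ is the density of $(R,\Theta)$. $\square$

For $\psi=-z^2/2$, the output is $-\sqrt{2E}\cos\Theta$, the formula of Box and Muller (1958). For $\psi=z^\alpha$ with $0<\alpha<1$, it is

$$\frac{\sin(\alpha\Theta)}{(\sin\Theta)^{1/\alpha}}\left(\frac{\sin((1-\alpha)\Theta)}E\right)^{(1-\alpha)/\alpha},$$

the formula of Kanter (1975). The other strictly stable exponents give the formula of Chambers, Mallows and Stuck (1976).

## Generator for the tempered stable distribution

Consider the Lévy density $cy^{-1-\alpha}e^{-\beta y}$ on $y>0$, where $c>0$, $0\le\alpha<2$, $\beta\ge0$ and $\alpha+\beta>0$. Devroye (2009) gave a uniformly fast generator for $0<\alpha<1$. For the difficulties when $\alpha\ge1$, see Kawai and Masuda (2011).

With $c'=c\,\Gamma(2-\alpha)$, we have $\psi''(z)=-c'(\beta+z)^{\alpha-2}$, so $\psi$ and $\psi'$ are elementary. If $\phi=\arg(\beta+it)$, then

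$$h'(t)=c'|\beta+it|^{\alpha-1}\,\frac{\sin((1-\alpha)\phi)}{1-\alpha},$$

where the fraction is read as $\phi$ when $\alpha=1$. The fraction lies between $\sin\phi$ and $\frac\pi2\sin\phi$. Thus

$$g\le h'\le\frac\pi2\,g,\qquad g(t)=c't(\beta^2+t^2)^{\alpha/2-1}.$$

Now $T$ is the first point of a Poisson process of intensity $h'/4$. We obtain it by thinning a Poisson process of intensity $\pi g/8$, whose cumulative intensity has an elementary inverse. Each point is retained with probability at least $2/\pi$. By Theorem 2, the expected time is $O(1)$ over all parameters, after one evaluation of $\Gamma$. The difference of two such variates gives the two-sided (CGMY) law.

## Generator for the integrated squared Bessel bridge

Let $\nu>-1$, $\sigma>0$ and $\kappa\ge0$, and let $V$ be the nonnegative solution of

$$dV=\left(\tfrac12(\nu+1)\sigma^2-\kappa V\right)dt+\sigma\sqrt V\,dW,$$

where $W$ is a Brownian motion. The squared Bessel process is the case $\sigma=2$, $\kappa=0$. We want $I=\int_0^tV_s\,ds$, given $V_0$ and $V_t$.

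Put $k=\kappa t/2$, and read $k/\sinh k$ and $k\coth k$ as $1$ when $k=0$. Let $N$ be Bessel $(\nu,a)$, that is, $\mathbb P\{N=n\}\propto(a/2)^{2n}/(n!\,\Gamma(n+\nu+1))$, where

$$a=\frac{4k\sqrt{V_0V_t}}{\sigma^2t\sinh k}.$$

We take $N=0$ if $a=0$. By the decomposition of Pitman and Yor (1982), in the form given by Glasserman and Kim (2011), $I$ is distributed as $\sigma^2t^2X/2$, where $X$, given $N$, has exponent

$$\psi(z)=c_1(\xi\coth\xi-k\coth k)+c_2\log\frac{k\sinh\xi}{\xi\sinh k},\qquad\xi=\sqrt{k^2+z}, \tag{8}$$

with $c_1=2(V_0+V_t)/(\sigma^2t)$ and $c_2=\nu+1+2N$. The black box is elementary: $\operatorname{Re}\xi>0$, and $\log(\sinh\xi/\xi)=\xi+\log(1-e^{-2\xi})-\log(2\xi)$ with principal branches.

```
generate N ← Bessel (ν,a).
c ← c₁ + c₂,  K ← 1 + k².
generate X with exponent (8) by Theorem 2, using the guess
    τ(y) = max( K^(3/4) (y/c)^(1/2), (y/c)² ).
return σ² t² X / 2.
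```

**THEOREM 4.** *This algorithm generates $I$ exactly. If the gamma function is available at unit cost, its expected time is bounded by a universal constant for all $\nu>-1$, $\sigma,t>0$ and $\kappa,V_0,V_t\ge0$.*

PROOF. Given the gamma function, $N$ can be generated in uniformly bounded expected time (Devroye, 2002). Put $t_n=k^2+\pi^2n^2$. The partial fraction expansion of $\coth$ and the product formula for $\sinh$ give

$$\psi(z)=\sum_{n\ge1}\left(c_1\frac{2\pi^2n^2}{t_n}\cdot\frac z{t_n+z}+c_2\log\left(1+\frac z{t_n}\right)\right).$$

So $X$ is a Bondesson random variable with $\lambda=\infty$, and

$$h(r)=\sum_{n\ge1}\left(c_1\frac{2\pi^2n^2}{t_n}\cdot\frac{r^2}{r^2+t_n^2}+\frac{c_2}2\log\left(1+\frac{r^2}{t_n^2}\right)\right).$$

Note that $K+n^2\le t_n\le\pi^2(K+n^2)$. We claim that $h$ is within a universal factor of

$$h_0(r)=c\min\left(r^2K^{-3/2},\sqrt r\right).$$

The $n$-th term of $h$ is at most $2c\log(1+r^2/t_n^2)$. Hence

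$$h(r)\le2c\int_0^\infty\log\left(1+\frac{r^2}{(K+v^2)^2}\right)dv .$$

The integrand is bounded both by $r^2/(K+v^2)^2$ and by $\log(1+r^2/v^4)$, which shows that $h=O(h_0)$.

Conversely, let $M=\max(K,r)$. At least $\sqrt M/2$ integers $n$ lie in $[\sqrt M,2\sqrt M]$, and for these $M\le t_n\le5\pi^2M$. Each contributes at least a universal multiple of $cr^2/M^2$ to $h(r)$. As $cr^2M^{-3/2}=h_0(r)$, the claim follows.

Finally, $\tau=h_0^{-1}$, and $\tau(Ay)\le A^2\tau(y)$ for $A\ge1$. Thus $\tau$ is within a universal factor of $h^{-1}$, and Theorem 2 applies. $\square$

## Generator for the Pólya-gamma distribution

The Pólya-gamma $(c,2k)$ law of Polson, Scott and Windle (2013) is the law of $X/2$, where

$$\psi(z)=c\log\frac{\cosh\sqrt{k^2+z}}{\cosh k}=c\sum_{n\ge1}\log\left(1+\frac z{t_n}\right),\qquad t_n=k^2+\pi^2\left(n-\tfrac12\right)^2 .$$

Their exact method adds $c$ independent variates when $c$ is an integer. Since again $K+n^2\le t_n\le\pi^2(K+n^2)$, the last proof applies with $c_1=0$, $c_2=c$ and the same $\tau$. We obtain an exact generator with expected time $O(1)$ over all real $c>0$ and all $k$.

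## Generator for the Heston model

In this model, the variance $V$ is the process above, and the logarithm $Y$ of the price satisfies

$$dY=(\mu-V/2)\,dt+\sqrt V\left(\varrho\,dW+\sqrt{1-\varrho^2}\,dW'\right),$$

where $|\varrho|\le1$ and $W'$ is an independent Brownian motion. The scheme of Broadie and Kaya (2006) becomes:

```
d ← σ² (1 − exp(−κt)) / (2κ)      (σ²t/2 if κ = 0)
generate J ← Poisson (V₀ exp(−κt) / d).
generate V_t ← d × gamma (ν + 1 + J).
generate I, given V₀ and V_t, by Theorem 4.
M ← (V_t − V₀ − (ν+1)σ²t/2 + κI) / σ.
generate a standard normal variate Q.
return V_t and Y_t = Y₀ + μt − I/2 + ϱM + Q √((1 − ϱ²) I).
```

Uniformly fast Poisson and gamma generators can be found in Devroye (1986). By Theorem 4 and the Markov property, the Heston model can therefore be sampled at any $n$ dates, without any approximation, in expected time $O(n)$. The constant does not depend on the dates, the initial state or the parameters. In particular, the Feller condition $\nu\ge0$ is not needed.

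## References

L. Barabesi and L. Pratelli, "Universal methods for generating random variables with a given characteristic function," *Journal of Statistical Computation and Simulation*, vol. 85, pp. 1679–1691, 2015.

P. Biane, "On the free convolution with a semi-circular distribution," *Indiana University Mathematics Journal*, vol. 46, pp. 705–718, 1997.

J. Blanchet, J. Jin and H. Liu, "Exact simulation of multivariate diffusions and bridges," arXiv:2610.11330, 2026.

L. Bondesson, "On simulation from infinitely divisible distributions," *Advances in Applied Probability*, vol. 14, pp. 855–869, 1982.

L. Bondesson, *Generalized Gamma Convolutions and Related Classes of Distributions and Densities*, Lecture Notes in Statistics, vol. 76, Springer-Verlag, New York, 1992.

G. E. P. Box and M. E. Muller, "A note on the generation of random normal deviates," *Annals of Mathematical Statistics*, vol. 29, pp. 610–611, 1958.

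M. Broadie and Ö. Kaya, "Exact simulation of stochastic volatility and other affine jump diffusion processes," *Operations Research*, vol. 54, pp. 217–231, 2006.

J. M. Chambers, C. L. Mallows and B. W. Stuck, "A method for simulating stable random variables," *Journal of the American Statistical Association*, vol. 71, pp. 340–344, 1976.

Z. Chi, "On exact sampling of nonnegative infinitely divisible random variables," *Advances in Applied Probability*, vol. 44, pp. 842–873, 2012.

L. Devroye, "On the computer generation of random variables with a given characteristic function," *Computers and Mathematics with Applications*, vol. 7, pp. 547–552, 1981.

L. Devroye, *Non-Uniform Random Variate Generation*, Springer-Verlag, New York, 1986.

L. Devroye, "Simulating Bessel random variables," *Statistics and Probability Letters*, vol. 57, pp. 249–257, 2002.

L. Devroye, "Random variate generation for exponentially and polynomially tilted stable distributions," *ACM Transactions on Modeling and Computer Simulation*, vol. 19, article 18, 2009.

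L. Devroye and L. F. James, "The double CFTP method," *ACM Transactions on Modeling and Computer Simulation*, vol. 21, article 10, 2011.

P. Glasserman and K.-K. Kim, "Gamma expansion of the Heston stochastic volatility model," *Finance and Stochastics*, vol. 15, pp. 267–296, 2011.

T. Hasebe and S. Thorbjørnsen, "Unimodality of the freely selfdecomposable probability laws," *Journal of Theoretical Probability*, vol. 29, pp. 922–940, 2016.

M. Kanter, "Stable densities under change of scale and total variation inequalities," *Annals of Probability*, vol. 3, pp. 697–707, 1975.

R. Kawai and H. Masuda, "On simulation of tempered stable random variates," *Journal of Computational and Applied Mathematics*, vol. 235, pp. 2873–2887, 2011.

M. Kwaśnicki, "Fluctuation theory for Lévy processes with completely monotone jumps," *Electronic Journal of Probability*, vol. 24, paper 40, 2019.

S. J. A. Malham, J. Shen and A. Wiese, "Series expansions and direct inversion for the Heston model," *SIAM Journal on Financial Mathematics*, vol. 12, pp. 487–549, 2021.

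J. Pitman and M. Yor, "A decomposition of Bessel bridges," *Zeitschrift für Wahrscheinlichkeitstheorie und verwandte Gebiete*, vol. 59, pp. 425–457, 1982.

N. G. Polson, J. G. Scott and J. Windle, "Bayesian inference for logistic models using Pólya-gamma latent variables," *Journal of the American Statistical Association*, vol. 108, pp. 1339–1349, 2013.

M. S. Ridout, "Generating random numbers from a distribution specified by its Laplace transform," *Statistics and Computing*, vol. 19, pp. 439–450, 2009.

L. C. G. Rogers, "Wiener–Hopf factorization of diffusions and Lévy processes," *Proceedings of the London Mathematical Society*, vol. 47, pp. 177–191, 1983.

F. W. Steutel, "Note on the infinite divisibility of exponential mixtures," *Annals of Mathematical Statistics*, vol. 38, pp. 1303–1305, 1967.

M. Yamazato, "Hitting time distributions of single points for 1-dimensional generalized diffusion processes," *Nagoya Mathematical Journal*, vol. 119, pp. 143–172, 1990.

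V. M. Zolotarev, *One-Dimensional Stable Distributions*, American Mathematical Society, Providence, RI, 1986.
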